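# Gapped mixed cycles and zero-lifting: more facets with polynomial-time separation for multiple sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gapped trace polytope, which models multiple sequence alignment with arbitrary gap costs. Althaus, Caprara, Lenhof and Reinert found three classes of inequalities that are separable in polynomial time and, under side conditions, define facets. We embed their facets in a much larger class of facets that is still separable in polynomial time. First, every facet of the polytope of $\rho$ strings remains a facet when strings of length at least $2+\lfloor\log_2\rho\rfloor$ are added, and for fixed $\rho$ all these facets can be separated. Second, for a mixed cycle through at least five strings that avoids the first two and last two characters of each, we characterize all facets containing an explicit set of alignments. We separate these facets over cycles of every length at once. For $k\ge5$ strings of length $L\ge 6$, this gives $2^{\Omega(kL^2)}$ facets, whereas the three earlier classes have $2^{O(kL+k\log k)}$ members.

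## 1. Introduction

Let $s^1,\dots,s^k$ be strings of lengths $n_1,\dots,n_k\ge4$, and let $n=\sum_i n_i$. An *alignment* arranges their characters in columns, preserving the order within each string. A *gap* of $s^i$ with respect to $s^j$ is a maximal substring of $s^i$ none of whose characters shares a column with a character of $s^j$. Given a weight for each pair of characters and each possible gap, the *multiple sequence alignment problem* asks for an alignment of maximum weight. It is NP-hard when $k$ is part of the input [10].

The polyhedral study of the problem began with models that have no gap variables [9, 7]. Reinert [8] introduced gapped traces. Althaus, Caprara, Lenhof and Reinert [2] investigated the associated polytope $\mathcal P$ through three classes of inequalities: *maximal clique* inequalities on two strings, *generalized transitivity* inequalities on three strings, and *lifted mixed cycle* inequalities on three or more strings. They proved that these define facets under side conditions [2, Theorems 1–3] and can be separated in polynomial time [2, Theorems 4–6]. Only the first class contains gap variables.

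Later exact methods solve the pairwise problems by dynamic programming and couple them through Lagrangian relaxation [1] or synchronized decision diagrams [6]. To our knowledge, the results of [2] remain the strongest on facets of $\mathcal P$. We extend them in two ways.

The first is a zero-lifting theorem (Theorem 1). Every facet of the polytope of $\rho$ of the strings is a facet of $\mathcal P$, provided that the other strings have length at least $2+\lfloor\log_2\rho\rfloor$. This condition is automatic for $\rho\le7$. A theorem of this type for clique partitioning is due to Bandelt, Oosten, Rutten and Spieksma [4]. In our setting, most of the work concerns the gap variables.

The second extension introduces gap variables into mixed cycle inequalities. Consider a cycle through at least five strings that avoids the first two and last two characters of each. We associate a set of alignments with it and determine *all* facets that contain this set (Theorem 2). They include an explicit family defined by antichains in products of digraphs (Theorem 3).

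Together, these facets form a class that contains every facet given in [2] and, for fixed $\rho\ge4$, is separable in polynomial time. This is our main result (Theorem 6). Section 4 counts the new facets and exhibits a point that they cut off, although it satisfies the three classes of [2] and every valid inequality on fewer than $k$ strings. Our separation algorithms use the ellipsoid method and do not improve the running times of [2] for the original classes.

## 2. Formulation and valid inequalities

In this section, we recall the model, introduce the new inequalities and prove the polyhedral results.

### 2.1. The model

The $a$th character of $s^i$ is represented by a node $v^i_a$. An alignment is an ordered partition of the nodes into *columns* such that $\kappa(v^i_1)<\dots<\kappa(v^i_{n_i})$ for all $i$, where $\kappa(v)$ is the index of the column of $v$. We often specify an alignment by a list of disjoint columns that respects the order of every string. The remaining nodes are then inserted as singleton columns.

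An *edge* $e$ joins nodes of different strings. Its variable $x_e$ is 1 if the two nodes share a column, and 0 otherwise. The variable $y^{ij}_{[a,a']}$ indicates that positions $a,\dots,a'$ form a gap of $s^i$ with respect to $s^j$. The *gapped trace polytope* $\mathcal P$ is the convex hull of the vectors $z=(x,y)$ of all alignments. For a set $I$ of at least two strings, $\mathcal P_I$ is the polytope of those strings. It is a coordinate projection of $\mathcal P$.

For an ordered pair of strings $(i,j)$, we write $(a,b)$ for the edge $\{v^i_a,v^j_b\}$. A *matching* is a set of edges that is strictly increasing in both coordinates. Two edges are *incompatible* if no matching contains both. An alignment induces a matching $M^{ij}$, which determines all variables of the pair. For $a<a'$, let $Y^{ij}(a,a')$ indicate that $a$ and $a'$ are consecutive among the positions of $s^i$ matched in $M^{ij}$.

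We regard two affine functions as equal if they agree on the polytope.

**Lemma 1.** *The affine functions on $\mathcal P_{\{i,j\}}$ are precisely the functions*
$$\gamma+\sum_{e}\pi(e)x_e+\sum_{a<a'}\alpha(a,a')Y^{ij}(a,a')+\sum_{b<b'}\beta(b,b')Y^{ji}(b,b'). \tag{1}$$
*One may require $\alpha(1,2)=0$. The coefficients are then uniquely determined by the values on matchings with at most two edges.*

*Every affine function on $\mathcal P$ has a unique expression $\phi=\phi_0+\sum_{\{i,j\}}\phi^{ij}$, where $\phi_0$ is constant, $\phi^{ij}$ is affine on $\mathcal P_{\{i,j\}}$, and $\phi^{ij}(\emptyset)=0$.*

*Proof.* Omit superscripts and put $X(a)=\sum_bx_{(a,b)}$. We have $Y(a,a')=y_{[a+1,a'-1]}$ for $a'>a+1$, and $Y(a,a+1)=X(a)-\sum_{a'>a}y_{[a+1,a']}$. Hence (1) is affine. Conversely, the gap variables that are not among the $Y(a,a')$ are
$$y_{[1,a-1]}=X(a)-\sum_{a'<a}Y(a',a),\qquad y_{[a+1,n_i]}=X(a)-\sum_{a'>a}Y(a,a'),$$
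and $y_{[1,n_i]}=1-\sum_aX(a)+\sum_{a<a'}Y(a,a')$. The same holds for $s^j$.

Adding a constant to $\alpha$ and subtracting it from $\beta$ leaves (1) unchanged. Matchings with zero, one and two edges successively determine $\gamma$, $\pi$ and all sums $\alpha(a,a')+\beta(b,b')$. The last assertion follows because every matching of one pair extends to an alignment with no other edges. □

We call the $\phi^{ij}$ the *components* of $\phi$. The function *involves* the strings that occur in its nonzero components. By Lemma 1, the affine hull of $\mathcal P$ is the product of those of the polytopes $\mathcal P_{\{i,j\}}$. It is spanned by the alignments with at most two edges, all in one pair.

### 2.2. Valid inequalities

**Quadrants and roots.** A position $a$ of $s^i$ is *interior* if $3\le a\le n_i-2$. Fix an ordered pair $(i,j)$ and an edge $f=(l,m)$ between interior positions. Put
$$Q(f)=\{(a,b):a\ge l,\ b\le m\},\qquad c=(n_i,1),\qquad d=(n_i,n_j).$$
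If $M^{ij}$ meets the *quadrant* $Q(f)$, then $\kappa(v^i_l)\le\kappa(v^j_m)$. The inequality is strict if $M^{ij}$ meets $Q(f)\setminus\{f\}$.

We single out the following matchings.

- The *zero roots* of $f$ are $\{f\}$, $\{f,d\}$ and $\{c\}$.
- The *unit roots* of $f$ are $\emptyset$ and the matchings $\{e\}$ and $\{e,d\}$, where $e=(a,b)\ne f$, $3\le a\le l$ and $m\le b\le n_j-2$.

Let $\mathcal H_0(f)$ be the set of nonnegative affine functions on $\mathcal P_{\{i,j\}}$ that equal 0 on the zero roots and 1 on the unit roots. Let $\mathcal H(f)$ consist of those $h\in\mathcal H_0(f)$ with $h(M)\ge1$ for every matching $M$ that misses $Q(f)$.

**Gapped mixed cycle inequalities.** A *reference cycle* $\Gamma$ consists of $t\ge2$ distinct strings, which we number $1,\dots,t$ with indices modulo $t$, and interior positions $m_r,l_r$ in each string $r$, such that
$$l_1=m_1+1,\qquad l_r=m_r\quad(2\le r\le t).$$
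*Link* $r$ is the ordered pair $(r,r+1)$. Its matching is denoted by $M_r$, its edges $c,d$ by $c_r,d_r$, and its roots are those of $f_r=(l_r,m_{r+1})$.

The two links at string 1 need special treatment. For all $r$, put $g_r=(m_r,l_{r+1})$, so that $g_r=f_r$ for $1<r<t$. Define
$$Q_r=\begin{cases}Q(f_r),&1<r<t,\\ Q(g_r)\setminus\{g_r\},&r\in\{1,t\}.\end{cases}$$
Thus $Q_1$ adds to $Q(f_1)$ the edges $(m_1,b)$ with $b<m_2$, and $Q_t$ adds to $Q(f_t)$ the edges $(a,l_1)$ with $a>l_t$. Every unit root of link $r$ misses $Q_r$.

Let $\mathcal H_\Gamma$ be the polyhedron of all $(h_1,\dots,h_t)$ such that

(H1) $h_r\in\mathcal H_0(f_r)$ for every $r$;

(H2) $h_r(M)\ge1$ whenever $M$ misses $Q_r$;

(H3) $h_t(M)+h_1(M')\ge1$ whenever $M$ misses $Q(f_t)$ and $M'$ misses $Q(f_1)$.

It is the product of $\mathcal H(f_2),\dots,\mathcal H(f_{t-1})$ and a polyhedron $\mathcal S(f_t,f_1)$ of pairs $(h_t,h_1)$. Moreover,
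$$\mathcal H(f_1)\times\dots\times\mathcal H(f_t)\subseteq\mathcal H_\Gamma. \tag{2}$$
All these polyhedra are pointed, since they consist of nonnegative functions. A *gapped mixed cycle inequality* is an inequality
$$\sum_{r=1}^t h_r\ge1,\qquad (h_1,\dots,h_t)\in\mathcal H_\Gamma. \tag{3}$$

**Proposition 1.** *Every inequality (3) is valid for $\mathcal P$.*

*Proof.* Consider an alignment. All terms are nonnegative, so by (H2) we may assume that each $M_r$ meets $Q_r$. Then
$$\kappa(v^1_{m_1})<\kappa(v^2_{m_2})\le\kappa(v^t_{l_t})<\kappa(v^1_{l_1}).$$
Hence $M_1$ misses $Q(f_1)$ and $M_t$ misses $Q(f_t)$, and (H3) applies. □

**Antichain triples.** We next construct explicit members of $\mathcal H(f)$, where $f=(l,m)$. Let
$$\mathcal U=\{(a,a'):l\le a<a'\le n_i\},\qquad \mathcal W=\{(b,b'):1\le b<b'\le m\}.$$
Take $D\subseteq Q(f)$, $U\subseteq\mathcal U$ and $W\subseteq\mathcal W$, with $(l,n_i)\in U$. Form the digraph on $Q(f)$ with an arc from $(a,b)$ to $(a',b')$ whenever $(a,a')\in U$ and $(b,b')\in W$.

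We call $(D,U,W)$ an *antichain triple* if no directed path joins two distinct members of $D$. It is *maximal* if none of its three sets can be enlarged without losing this property. Its function is
$$h=1-\sum_{e\in D}x_e+\sum_{(a,a')\in\mathcal U\setminus U}Y^{ij}(a,a')+\sum_{(b,b')\in\mathcal W\setminus W}Y^{ji}(b,b'). \tag{4}$$

**Lemma 2.** *The function of a maximal antichain triple belongs to $\mathcal H(f)$.*

*Proof.* The edges of a matching $M$ that lie in $Q(f)$ are consecutive in $M$. Between two successive members of $M\cap D$, some step of $M$ is not an arc of the digraph. That step contributes at least 1 to the last two sums of (4). Hence $h(M)\ge0$. Clearly $h(M)\ge1$ if $M$ misses $Q(f)$.

Both $f$ and $c$ are isolated in the digraph, so they belong to $D$ by maximality. Since $(l,n_i)\in U$ and $n_j>m$, the last two sums vanish on every root. This gives the required root values. □

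For $U=\mathcal U$ and $W=\mathcal W$, the set $D$ is a maximal set of pairwise incompatible edges of $Q(f)$. With this choice on all $t\ge3$ links, (3) reads
$$\sum_r\sum_{e\in D_r}x_e\le t-1. \tag{5}$$
These are the lifted mixed cycle inequalities of [2, Proposition 3] with interior reference positions. Theorem 2 of [2] shows that they define facets when $4\le m_r\le l_r\le n_r-3$ for all $r$.

At the other extreme, the maximal triple $(Q(f),\mathcal U,\emptyset)$ gives
$$h=\sum_{b\ge m}y^{ji}_{[1,b]}+\sum_{a<l,\ b\le m}x_{(a,b)}. \tag{6}$$

### 2.3. Polyhedral results

**Preliminaries.** We use two standard facts about a polytope of positive dimension. Its nonnegative affine functions form a pointed cone, whose extreme rays correspond to its facets. Also, a nonzero member $\psi$ of this cone defines a facet if and only if every affine function that vanishes wherever $\psi$ does on the polytope is a multiple of $\psi$.

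An alignment on which $\psi=0$ is called *tight*. A *root alignment* of $\Gamma$ is an alignment of all $k$ strings in which one link carries a unit root and every other link carries a zero root. Root alignments are tight for (3).

**Four technical lemmas.** The first two lemmas are used for zero-lifting, and the other two for cycles.

**Lemma 3.** *Let $\psi\ge0$ define a facet of $\mathcal P_I$. If a real function $\omega$ on the nodes of the strings in $I$ sums to zero on every column of every tight alignment, then $\omega=0$.*

*Proof.* For each node $v$, the affine function $\omega(v)+\sum_u\omega(u)x_{\{u,v\}}$ is the sum of $\omega$ over the column of $v$. It is therefore a multiple of $\psi$. Suppose that $\omega(u)\ne0$, and take two nodes $v,v'$ in one string not containing $u$. Passing from the alignment without edges to the one with the single edge $\{u,v\}$ changes the function of $v$, but not that of $v'$. The reverse holds for $\{u,v'\}$. The two functions are thus linearly independent, a contradiction. □

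**Lemma 4.** *Let $\xi_1,\dots,\xi_e\in\{0,1\}^J$ with $2^e>|J|$. Their coordinatewise product is a linear combination of products of proper subfamilies.*

*Proof.* This is a standard dimension argument. Write $\xi_S=\prod_{i\in S}\xi_i$, with the empty product equal to the all-ones vector. There is a nontrivial relation $\sum_S\mu_S\xi_S=0$. Choose $S_0$ inclusionwise maximal with $\mu_{S_0}\ne0$, and multiply the relation by $\xi_{\{1,\dots,e\}\setminus S_0}$. Only the term of $S_0$ becomes the full product. □

For strings $q,p$ on $\Gamma$, let $c[q,p]$ denote the list of columns $c_q,c_{q+1},\dots,c_{p-1}$. This list uses the last node of $s^q$, the first node of $s^p$, and the first and last nodes of each string in between, in the correct order.

**Lemma 5.** *Let $t\ge5$. Each of the following choices extends to an alignment with zero roots on all remaining links:*

*(a) any matching $M_r$, together with $M_{r+1}=\emptyset$;*

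*(b) any matching $M_r$ that misses $Q_r$;*

*(c) any matchings $M_t$ and $M_1$ that miss $Q(f_t)$ and $Q(f_1)$, respectively.*

*Proof.* For (a), align strings $r$ and $r+1$ according to $M_r$. Add the last node of $s^{r-1}$ to the column of $v^r_1$, and put $c[r+2,r-1]$ in front.

For the other parts, we use a construction that we call a *bridge*. Suppose that the path from $q$ forward to $p$ has at least three links, and that strings $p,p+1,\dots,q$ have been aligned with $\kappa(v^q_{l_q})<\kappa(v^p_{m_p})$. Add $v^{q+1}_{m_{q+1}}$ to the first of these two columns and $v^{p-1}_{l_{p-1}}$ to the second. Insert $c[q+1,p-1]$ between them. The result is an alignment in which the links of the path carry $\{f_q\},\{c_{q+1}\},\dots,\{c_{p-2}\},\{f_{p-1}\}$.

For (b), suppose first that $M_r$ misses $Q(g_r)$. Cut $s^r$ just before position $m_r$. Cut $s^{r+1}$ just before its first node matched into the suffix of $s^r$, or at its end if there is none. No edge joins a prefix to a suffix, and $v^{r+1}_{l_{r+1}}$ lies in a prefix. Align the prefixes first and the suffixes afterwards, and add a bridge from $r+1$ to $r$.

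The remaining case of (b) is $r\in\{1,t\}$ and $g_r\in M_r$. Add $v^i_{l_i}$ to the column of $g_r$ for every other string $i$ of $\Gamma$. Each link $i\ne r$ then carries $\{f_i\}$.

For (c), cut $s^1$ between $m_1$ and $l_1$. Cut $s^2$ just before its first node matched into the suffix of $s^1$, or at its end if there is none. Cut $s^t$ just after its last node matched into the prefix of $s^1$, or at its start if there is none. No edge joins a prefix to a suffix. Moreover, $v^2_{l_2}$ lies in a prefix and $v^t_{m_t}$ in a suffix. Two pairwise alignments can always be merged along their common string. Do this first for the prefixes and then for the suffixes, and add a bridge from 2 to $t$, which has $t-2\ge3$ links. □

**Lemma 6.** *Let $t\ge5$, and let $\phi$ be an affine function that vanishes on all root alignments of $\Gamma$. Then $\phi=\sum_rh_r-\lambda$, where $\lambda=\phi_0/(t-1)$ and $h_r$ is an affine function of link $r$ that equals 0 on its zero roots and $\lambda$ on its unit roots.*

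*Proof.* The root alignments $c[r+1,r]$ give
$$\phi_0+\sum_{i\ne r}\phi^{i,i+1}(\{c_i\})=0\qquad(r=1,\dots,t).$$
Hence $\phi^{r,r+1}(\{c_r\})=-\lambda$ for all $r$. Put $h_r=\lambda+\phi^{r,r+1}$. Appending $f_r$, or $f_r$ and $d_r$, to $c[r+2,r]$ gives root alignments, which show that $h_r$ vanishes on the other two zero roots.

The function $\phi'=\phi-(\sum_rh_r-\lambda)$ is the sum of the components of the pairs that are not links. It vanishes on every alignment with one empty link and zero roots on the others. All lists in the three claims below describe alignments of this kind.

*Claim 1.* If string $i$ is not on $\Gamma$, then $\phi^{ij}=0$ for all $j$.

*Proof of Claim 1.* By Lemma 1, it suffices to consider a matching $N$ of this pair with at most two edges. If $j$ is not on $\Gamma$ either, append $N$ to $c[2,1]$. Otherwise, consider the three lists
$$c[j+1,j];\qquad c[j+1,j-1],\ f_{j-1};\qquad c[j,j-1].$$
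Each uses only one node of $s^j$, at position $1$, $m_j$ or $n_j$, respectively. One of them avoids $N$, and the edges of $N$ can be inserted into it as separate columns. Hence $\phi^{ij}(N)=0$. □

Now let $p,q$ be nonconsecutive strings of $\Gamma$, and write $(a,b)$ for $\{v^p_a,v^q_b\}$. The two lists
$$c[p+1,q],\ f_q,\ c[q+1,p],\ N\qquad\text{and}\qquad N,\ c[q,p-1],\ f_{p-1},\ c[p,q-1],$$
and the two obtained by exchanging $p$ and $q$, show that $\phi^{pq}(N)=0$ for every matching $N$ contained in one of the regions
$$\begin{aligned}R_1&=\{a>1,\ b>l_q\},& R_2&=\{a<m_p,\ b<n_q\},\\ R_3&=\{a>l_p,\ b>1\},& R_4&=\{a<n_p,\ b<m_q\}.\end{aligned}$$

*Claim 2.* The component $\phi^{pq}$ vanishes on all matchings with one edge.

*Proof of Claim 2.* The edges outside the four regions are $(1,n_q)$, $(n_p,1)$, and those with $m_p\le a\le l_p$ and $m_q\le b\le l_q$.

For $(1,n_q)$ with $p=q+2$, use
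$$c[p+1,q],\ f_q,\ \{v^q_{n_q},v^{q+1}_{n_{q+1}},v^p_1\}.$$
Here link $q$ carries $\{f_q,d_q\}$ and link $q+1$ carries $\{c_{q+1}\}$. If $p\ne q+2$, use
$$c[p+1,q],\ f_q,\ c[q+1,p-1],\ (1,n_q),\ f_{p-1}.$$
Exchanging $p$ and $q$ handles $(n_p,1)$.

After possibly exchanging $p$ and $q$, each remaining edge joins $v^q_{l_q}$ to $v^p_{m_p}$, and string 1 is not strictly inside the path from $q$ to $p$. Use $c[p+1,q]$ followed by the single column $f_q\cup\dots\cup f_{p-1}$. Every other edge of this alignment outside the links is of the same kind, is the only edge of its pair, and belongs to a shorter path. The claim follows by induction on the length of the path, for all pairs simultaneously. □

*Claim 3.* We have $\phi^{pq}=0$.

*Proof of Claim 3.* As $t\ge5$, we may assume that the path from $q$ to $p$ has at least three links. Write $\phi^{pq}$ in the form (1), with $\alpha(1,2)=0$. By Claim 2, its value on $\{(a,b),(a',b')\}$ is $\alpha(a,a')+\beta(b,b')$. We obtain in turn:

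- $\beta(b,b')=0$ for $b'<n_q$, from $R_2$ with $(a,a')=(1,2)$;
- $\alpha(a,a')=0$ for $a'<n_p$, from $R_4$ with $(b,b')=(1,2)$;
- $\beta(n_q-1,n_q)=0$, from $R_1$ with $(a,a')=(2,3)$;
- $\alpha(a,a')=0$ for $a>1$, from $R_1$ with $(b,b')=(n_q-1,n_q)$;
- $\beta(b,b')=0$ for $b>1$, from $R_3$ with $(a,a')=(n_p-1,n_p)$.

Only $\beta(1,n_q)$ and $\alpha(1,n_p)$ remain. They vanish because of the lists
$$(1,1),\ f_q,\ (2,n_q),\ c[q+1,p-1],\ f_{p-1},\ c[p,q-1]$$
and
$$c[p+1,q],\ f_q,\ c[q+1,p-1],\ (1,n_q-1),\ f_{p-1},\ (n_p,n_q),$$
respectively. □

The claims give $\phi'=0$. By Lemma 5(b), every unit root of link $r$ occurs in a root alignment, so $h_r$ equals $\lambda$ on it. □

**The facet proofs.**

**Theorem 1.** *Let $I$ be a set of at least two strings, and suppose that every string outside $I$ has length at least $2+\lfloor\log_2|I|\rfloor$. A valid inequality $\psi\ge0$ for $\mathcal P_I$ defines a facet of $\mathcal P$ if and only if it defines a facet of $\mathcal P_I$.*

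*Proof.* An affine function that vanishes on the tight alignments of $I$ also vanishes on the tight alignments of all strings. This proves necessity.

For sufficiency, let $\psi$ define a facet of $\mathcal P_I$, and let $\phi$ vanish on the tight alignments of all strings. Leaving the strings outside $I$ unaligned shows that $\phi_0+\sum_{\{i,j\}\subseteq I}\phi^{ij}$ is a multiple of $\psi$. Subtract this multiple from $\phi$. We must now show that $\phi=0$. Components between two strings outside $I$ vanish, since any matching between them can be appended to a tight alignment of $I$.

Fix a string $o\notin I$. For $j\in I$, let $\pi_j,\alpha_j,\beta_j$ be the coefficients of $\phi^{oj}$ in (1). We can add nodes of $s^o$, in increasing order, to any distinct columns of a tight alignment of $I$. Every alignment obtained in this way satisfies
$$\sum_{j\in I}\phi^{oj}=0. \tag{7}$$
Adding just $v^o_a$ and applying Lemma 3 to $\omega(v^j_b)=\pi_j(a,b)$ gives $\pi_j=0$ for all $j$.

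Put $\delta_j(b,b')=\alpha_j(1,n_o)+\beta_j(b,b')$. Consider a tight alignment of $I$ and two columns $C,C'$, with $C$ before $C'$. Let $J$ be the set of strings meeting both, and let $b_j,b'_j$ be the corresponding positions of $j\in J$. For a column $B$, let $\xi_B\in\{0,1\}^J$ indicate the strings that meet $B$.

*Claim.* For every set $\mathcal B$ of columns strictly between $C$ and $C'$,
$$\sum_{j\in J}\delta_j(b_j,b'_j)\prod_{B\in\mathcal B}\xi_B(j)=0. \tag{8}$$

*Proof of the Claim.* By repeated use of Lemma 4, we may assume $|\mathcal B|\le\lfloor\log_2|I|\rfloor\le n_o-2$. Assign $v^o_1$ to $C$, $v^o_{n_o}$ to $C'$, and intermediate nodes of $s^o$, in order, to the columns of $\mathcal B$. Introduce one binary variable per column, indicating whether its assigned node is added.

Each $\phi^{oj}$ is then a multilinear polynomial in these variables. It has one summand for each two of the chosen columns that meet $s^j$. The summand is a multiple of the indicator that both columns receive their nodes and no column between them that meets $s^j$ does. Thus the product of all variables has coefficient $(-1)^{|\mathcal B|}\delta_j(b_j,b'_j)$ if $s^j$ meets all the chosen columns, and coefficient 0 otherwise. By (7), these coefficients sum to zero. □

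By expansion, (8) also holds with every $\xi_B$ replaced by $1-\xi_B$. Fix $i\in I$. Sum this version of (8) over all pairs $C,C'$ of columns meeting $s^i$, taking for $\mathcal B$ the columns between them that meet $s^i$. We find that
$$\chi_i=\sum_{b<n_i}\delta_i(b,b+1)+\sum_{j\in I\setminus\{i\}}\ \sum_{b<b'}\delta_j(b,b')Y^{ji}(b,b')$$
vanishes on all tight alignments. By Lemma 1 it is affine, so it is a multiple of $\psi$.

Suppose that $\delta_j(b,b')\ne0$ for some $j,b,b'$. We distinguish two cases.

(1) If $|I|\ge3$, choose distinct $i,i'\in I\setminus\{j\}$. The component on $\{i,j\}$ is nonzero in $\chi_i$ and zero in $\chi_{i'}$. The reverse holds on $\{i',j\}$. Thus $\chi_i$ and $\chi_{i'}$ are linearly independent, a contradiction.

(2) If $I=\{i,j\}$, then (8) with $\mathcal B=\emptyset$ forces both $v^j_b$ and $v^j_{b'}$ to be matched in every tight alignment. The linearly independent functions $1-\sum_ax_{(a,b)}$ and $1-\sum_ax_{(a,b')}$ therefore vanish on the facet, again a contradiction.

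Hence every $\delta_j$ is zero, and every $\beta_j$ is constant. The value of $\phi^{oj}$ on $\{(a,b),(a',b')\}$ is consequently a number $\epsilon_j(a,a')$ independent of $b,b'$. Fix $a<a'$ and a column $C$ of a tight alignment. Add $v^o_a$ to $C$ and $v^o_{a'}$ to a later column, and sum (7) over all later columns. This gives
$$\sum_{v^j_b\in C}(n_j-b)\,\epsilon_j(a,a')=0.$$
Lemma 3 yields $\epsilon_j(a,a')=0$, and Lemma 1 yields $\phi^{oj}=0$. □

**Theorem 2.** *Let $\Gamma$ be a reference cycle with $t\ge5$. Inequality (3) defines a facet of $\mathcal P$ if and only if $(h_1,\dots,h_t)$ is a vertex of $\mathcal H_\Gamma$. Distinct vertices give distinct facets. Every other facet containing all root alignments of $\Gamma$ is defined by an inequality involving only two strings.*

*Proof.* The nonnegative affine functions that vanish on all root alignments form a face $\mathcal C$ of the cone of nonnegative affine functions. The extreme rays of $\mathcal C$ therefore correspond exactly to the facets containing these alignments.

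Write $\phi\in\mathcal C$ as in Lemma 6. Both $\lambda$ and the $h_r$ are uniquely and linearly determined by $\phi$. Lemma 5(a) gives $h_r\ge0$, and in particular $\lambda=h_r(\emptyset)\ge0$.

If $\lambda=1$, then (H1) holds, and parts (b) and (c) of Lemma 5 give (H2) and (H3). Conversely, by Proposition 1, every member of $\mathcal H_\Gamma$ gives a member of $\mathcal C$ with $\lambda=1$. Thus $\mathcal H_\Gamma$ is affinely isomorphic to the section $\lambda=1$ of $\mathcal C$. Its vertices correspond bijectively to the extreme rays with $\lambda>0$.

If $\lambda=0$, then $\phi$ is the sum of the nonnegative functions $h_r$, which are its components. It can span an extreme ray only if exactly one of them is nonzero. □

**Theorem 3.** *Let $\Gamma$ be a reference cycle with $t\ge5$, and choose a maximal antichain triple $(D_r,U_r,W_r)$ for each $f_r$. Suppose that $(b,m_2)\in W_1$ for all $b<m_2$, and that $(l_t,a)\in U_t$ for all $a>l_t$. Then (3), with the functions (4), defines a facet of $\mathcal P$. In particular, so does (5).*

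*Proof.* By Lemma 2 and (2), we have $(h_1,\dots,h_t)\in\mathcal H_\Gamma$. We show that this point is a vertex.

Fix $r$ and omit it from the notation of the triple. Call a matching *binding* if $h_r$ equals 0 on it, or if $h_r$ equals 1 on it and it misses $Q_r$. Each binding matching gives an active constraint on $h_r$ alone. It suffices to show that a function (1), with $\alpha(1,2)=0$, that vanishes on all binding matchings is zero.

The empty matching and the single edges in $D$ or outside $Q_r$ are binding. Hence $\gamma=0$, and $\pi$ vanishes on those edges.

For $(b,b')\notin\mathcal W\setminus W$, the matching $\{(1,b),(2,b')\}$ misses $Q_r$ and is binding, so $\beta(b,b')=0$. For $(a,a')\notin\mathcal U\setminus U$, the matching $\{(a,n_{r+1}-1),(a',n_{r+1})\}$ likewise gives $\alpha(a,a')=0$.

Let $e\in Q(f_r)\setminus D$. By maximality, there is a directed path with one end at $e$, the other end in $D$, and no other member of $D$. Its elements form a matching with $h_r=0$, and this remains true when $e$ is removed. Comparing the two matchings gives $\pi(e)=0$.

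Let $(a,a')\in\mathcal U\setminus U$. Adding this pair to $U$ creates a path between two members of $D$, which we may take to contain no other member of $D$. The path uses $(a,a')$ exactly once. Its elements therefore form a matching with $h_r=1-2+1=0$, and so $\alpha(a,a')=0$. The same argument gives $\beta=0$ on $\mathcal W\setminus W$.

Finally, let $e\in Q_r\setminus Q(f_r)$. Either $r=1$ and $e=(m_1,b)$ with $b<m_2$, or $r=t$ and $e=(a,l_1)$ with $a>l_t$. The hypotheses on $W_1$ and $U_t$ give $h_r(\{e,f_r\})=0$, so $\pi(e)=0$. Theorem 2 completes the proof. □

## 3. Separation procedures

Throughout this section, $z^*=(x^*,y^*)$ is a rational point in the affine hull of $\mathcal P$. A point outside the affine hull is cut off by an equation, which can be found by Gaussian elimination from the spanning alignments given after Lemma 1. Running times are polynomial in $n$ and the encoding length of $z^*$.

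We use the following result [5, Sections 6.4 and 6.5]. Suppose that a nonempty pointed polyhedron is defined by rational constraints of polynomially bounded encoding length, and that these can be separated in polynomial time. Then one can find in polynomial time a vertex minimizing any given rational linear function that is bounded below on it. We use the coefficients of Lemma 1 as coordinates for affine functions.

**Inequalities on a bounded number of strings.** We combine dynamic programming with separation over a projection, as in the local cuts of [3].

**Theorem 4.** *Fix $\rho\ge2$. In polynomial time, one can either find a set $I$ with $|I|\le\rho$ and a facet-defining inequality of $\mathcal P_I$ violated by $z^*$, or conclude that $z^*$ satisfies all valid inequalities involving at most $\rho$ strings.*

*Proof.* Enumerate the sets $I$. An affine function can be minimized over $\mathcal P_I$ by building an alignment column by column. A state records the prefix length used in each string and the last edge, if any, in each pair. There are $n^{O(\rho^2)}$ states and fewer than $2^\rho$ choices for the next column. By Lemma 1, the change in the function depends only on the state and that column. Nonnegativity on $\mathcal P_I$ can thus be separated in polynomial time.

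Let $\bar z$ be the average of the alignments of $I$ with at most two edges, all in one pair. It lies in the relative interior of $\mathcal P_I$. The nonnegative affine functions $\psi$ with $\psi(\bar z)=1$ therefore form a polytope whose vertices define the facets of $\mathcal P_I$. Find a vertex minimizing $\psi(z^*)$ and test whether the value is negative. □

**Gapped mixed cycle inequalities.** The auxiliary digraph below follows the proof of [2, Theorem 5]. Its weights now come from linear programs, and the two links at string 1 are optimized jointly.

**Theorem 5.** *Suppose that $z^*$ satisfies all valid inequalities involving at most four strings. In polynomial time, one can decide whether $z^*$ violates a gapped mixed cycle inequality and, if so, find a violated one that defines a facet of $\mathcal P$.*

*Proof.* Minimizing (1) over the matchings that miss a given set of edges is a shortest path problem in an acyclic digraph whose nodes are the allowed edges. Constraint (H3) is checked by minimizing its two terms separately, and there are only polynomially many roots. Hence we can optimize over $\mathcal H(f)$, $\mathcal S(f_t,f_1)$ and $\mathcal H_\Gamma$ in polynomial time. These polyhedra are nonempty by Lemma 2 and (2).

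Let $H$ be the digraph on the nodes at interior positions with an arc from $v^i_l$ to $v^j_m$ whenever $i\ne j$. With $f=(l,m)$, give this arc the weight
$$w(f)=\min\{h(z^*):h\in\mathcal H(f)\}.$$
The weights are nonnegative by the assumption on $z^*$.

*Claim.* Decreasing $l$ or increasing $m$, within the interior positions, does not increase $w(l,m)$.

*Proof of the Claim.* Let $f'$ be $(l-1,m)$ or $(l,m+1)$. Take $h\in\mathcal H(f)$ and put $h'=h-x_{f'}$. A matching containing $f'$ misses $Q(f)$, so $h'\ge0$. On matchings missing $Q(f')$, we have $h'=h\ge1$.

The matchings $\{f'\}$ and $\{f',d\}$ are unit roots of $f$, so $h'$ vanishes on them, as it does on $\{c\}$. The unit roots of $f'$ are unit roots of $f$ that do not contain $f'$. Thus $h'\in\mathcal H(f')$, and $h'(z^*)\le h(z^*)$ because $x^*\ge0$. □

Enumerate the $O(n^3)$ choices of three distinct strings for the roles $t,1,2$, together with interior positions $l_t$, $m_1$, $l_1=m_1+1$ and $m_2$. For each choice, compute the minimum of $h_t(z^*)+h_1(z^*)$ over $\mathcal S(f_t,f_1)$, which is nonnegative. Add the weight of a shortest path in $H$ from $v^2_{m_2}$ to $v^t_{l_t}$ that avoids string 1.

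A violated inequality (3) has $t\ge5$ and gives a choice with total below 1. Conversely, suppose that some total is below 1. If the path visits no string twice, we obtain a reference cycle with a violated inequality (3). Otherwise, among the pairs of its nodes that lie in a common string, choose one that is closest along the path. Say that $v^j_a$ is visited before $v^j_{a'}$.

(1) Suppose that $a<a'$. If $v^j_{a'}$ is not the last node, go directly from $v^j_a$ to the successor of $v^j_{a'}$. Otherwise $v^j_a$ is not the first node, and we go directly from its predecessor to $v^j_{a'}$. By the Claim, the weight does not increase. Repeat the argument with this shorter path.

(2) Suppose that $a>a'$. Keep only the subpath between the two nodes, and redirect its last arc to $v^j_{a-1}$. By the Claim, its weight is below 1. Its other nodes lie in distinct strings different from $j$. It therefore defines a reference cycle in which $j$ is the first string. By (2), the functions attaining its arc weights give a violated inequality (3).

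In every case we find a reference cycle $\Gamma$ with a violated inequality. By Proposition 1 and the assumption on $z^*$, it has at least five strings. Find a vertex of $\mathcal H_\Gamma$ minimizing $\sum_rh_r(z^*)$. Its inequality is violated and, by Theorem 2, defines a facet. □

**The combined class.** For $\rho\ge4$, let $\mathcal F_\rho$ consist of the facet-defining inequalities of all $\mathcal P_I$ with $|I|\le\rho$, and of the inequalities (3) given by vertices of $\mathcal H_\Gamma$ for all reference cycles with $t\ge5$.

**Theorem 6.** *Fix $\rho\ge4$, and suppose that every string has length at least $2+\lfloor\log_2\rho\rfloor$, which is automatic for $\rho\le7$. Then:*

*(i) every member of $\mathcal F_\rho$ defines a facet of $\mathcal P$;*

*(ii) in polynomial time, one can find a member of $\mathcal F_\rho$ violated by $z^*$ or conclude that there is none;*

*(iii) $\mathcal F_\rho$ includes every facet given by Theorems 1–3 of [2].*

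*Proof.* Part (i) follows from Theorems 1 and 2. For (ii), apply Theorem 4 and, if it finds no violated inequality, Theorem 5.

For (iii), the facets of [2] that involve at most four strings belong to $\mathcal F_\rho$ by Theorem 1. The others have the form (5) with $t\ge5$ and $4\le m_r\le l_r\le n_r-3$. They belong to $\mathcal F_\rho$ by Theorems 2 and 3. □

## 4. Comparison with the known classes

We first compare the sizes of the classes when all strings have length $L$. In [2], a set of pairwise incompatible edges is specified by a lattice path of length at most $2L$. A clique inequality uses at most one such path, and a mixed cycle inequality uses one for each link. A transitivity inequality is specified by a node and subsets of two strings. The three classes therefore have $2^{O(kL+k\log k)}$ members.

**Proposition 2.** *For $k\ge5$ strings of length $L\ge6$, Theorem 3 gives at least $2^{k\sigma^2}$ distinct facets involving all $k$ strings, where $\sigma=\lfloor(L-2)/4\rfloor$.*

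*Proof.* Take $t=k$ and $l_r=\lfloor L/2\rfloor+1$ for all $r$. Each $f_r=(l,m)$ satisfies $l+2\sigma\le L$ and $2\sigma<m$. On each link, put
$$\begin{aligned}U&=\{(l,a):l<a\le L\}\cup\{(a,a+\sigma):l<a\le l+\sigma\},\\ W&=\{(b,m):1\le b<m\}\cup\{(b,b+\sigma):1\le b\le\sigma\}.\end{aligned}$$
The digraph contains $\sigma^2$ disjoint arcs $(a,b)\to(a+\sigma,b+\sigma)$, with $l<a\le l+\sigma$ and $1\le b\le\sigma$. Let $D$ consist of one end of each.

Every other arc starts at an element with first coordinate $l$, or ends at an element with second coordinate $m$. These elements are sources or sinks outside $D$, so no path between members of $D$ uses such an arc. Thus $(D,U,W)$ is an antichain triple.

Extend it to a maximal triple. The extension contains only the chosen end of each of the $\sigma^2$ arcs, so different choices give different functions (4). The choices on the $k$ links are independent, and they satisfy the hypotheses of Theorem 3. By Theorem 2, the resulting facets are distinct. □

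The next example shows that the new cycle inequalities are needed even when every proper subset of the strings is treated exactly.

**Proposition 3.** *For $k\ge5$ strings of length 7, there is a point $z^*$ in the affine hull of $\mathcal P$ that satisfies all inequalities of the three classes of [2] and all valid inequalities involving fewer than $k$ strings, but has $\sum_rh_r(z^*)=0$ for a facet-defining inequality (3).*

*Proof.* Take $t=k$ and $l_r=4$ for all $r$. Use maximal triples with $U=\mathcal U$ and $W=\mathcal W$ on links 1 and $t$, and the function (6) on the other links. The inequality defines a facet by Theorem 3.

Define $z^*$ pair by pair. On links 1 and $t$, use the vector of $\{(7,1)\}$. On the other links, use the average of the vectors of $\{(6,1)\}$ and $\{(7,2)\}$. On all remaining pairs, use the vector of the empty matching. Then $z^*$ lies in the affine hull of $\mathcal P$, and $h_r(z^*)=0$ for every $r$.

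If one string is deleted, the remaining links form a path. Any choice of one of the specified edges on each link, listed along this path, is an alignment. Averaging over these choices shows that the projection of $z^*$ lies in the polytope of the remaining strings. So $z^*$ satisfies all valid inequalities involving fewer than $k$ strings.

It remains to consider a lifted mixed cycle inequality of [2] through all $k$ strings, in any order and with any reference positions. Its left-hand side is a sum of $k$ terms, each of which sums $x^*$ over pairwise incompatible edges of one pair and is at most 1. If one of these pairs is not a link of our cycle, its term is 0. Otherwise, $k-2\ge3$ terms are at most $1/2$, because $(6,1)$ and $(7,2)$ are compatible. In both cases, the sum is at most $k-1$. □

For the cost function $\sum_rh_r$ of this example, the relaxation described in Proposition 3 has optimal value 0. Adding one new facet raises it to the integer optimum 1.

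## 5. Conclusions and further work

The facets of [2] lie in a much larger class of facets that can still be separated in polynomial time. Under the length assumption of Theorem 6, this class contains all facets on a fixed number of strings. It also contains all facets through the root alignments of any reference cycle with at least five strings.

Two restrictions remain. We do not know whether the length condition in Theorem 1 is necessary. We also do not treat long cycles whose reference positions are among the first two or last two of a string, although their lifted mixed cycle inequalities can still be separated as in [2].

We have not tested the new inequalities computationally. A useful next step would be a combinatorial separation algorithm for the antichain inequalities of Theorem 3.
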